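\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\TT}{\mathbb T}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\trho}{\widetilde\rho}
\newcommand{\tA}{\widetilde A}
\newcommand{\tf}{\widetilde f}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Optimal convergence rates for the kernel learning\\ of Wasserstein geometric flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hu, Ortega and Yin estimate the external and interaction potentials of a one-dimensional Wasserstein gradient flow from density values on a mesh of size $h$. For $C^6$ kernels, a $C^2$ density and a source exponent $\gamma$, their error bound in the RKHS norm has order $h^{\gamma/(2\gamma+3)}$. We obtain the rate $h^{2\gamma/(\gamma+1)}$ and prove that no estimator does better uniformly over this class. More generally, for $C^{2s+2}$ kernels and $C^s$ densities, on an interval or on a torus of any dimension, the optimal exponent is $2\gamma s(s-1)/(s+2\gamma(s-1))$. It is attained by a closed-form kernel estimator that uses only the mesh values and allows the density to vanish. The lower bounds come from pairs of exact solutions that coincide on the mesh. The upper bound also holds for positive Wasserstein Hamiltonian flows with one more derivative.
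\end{abstract}

\section{Introduction}

The free energy
\[
\mathcal F(\rho)=\int U(\rho)\,dx+\int V\rho\,dx+\frac12\iint W(x-y)\rho(x)\rho(y)\,dx\,dy
\]
generates two evolutions of a probability density $\rho$ in the geometry of optimal transport \cite{Otto,CLZ}. With $\Delta_\rho:=\nabla\cdot(\rho\nabla)$, they are the \emph{Wasserstein gradient flow}
\begin{equation}\label{eq:gf}
\partial_t\rho=\Delta_\rho\big(U'(\rho)+V+W*\rho\big)
\end{equation}
and the \emph{Wasserstein Hamiltonian flow}
\begin{equation}\label{eq:hf}
\partial_{tt}\rho+\Gamma_W(\partial_t\rho,\partial_t\rho)=\Delta_\rho\big(U'(\rho)+V+W*\rho\big),
\end{equation}
where $\Gamma_W$ is the Christoffel symbol of Otto's metric. Suppose that $U$ is known and that one solution is recorded at $L$ times and at $N$ points per spatial direction. We ask how accurately these numbers determine $V$ and $W$.

Hu, Ortega and Yin \cite{HOY} pose this problem in a product $\cH=\cH_{K_1}\times\cH_{K_2}$ of reproducing kernel Hilbert spaces (RKHSs). Either flow can be rearranged as $A(V,W)=f$, where $f$ depends only on $\rho$ and $U$, and
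\[
A(\phi,\psi):=\Delta_\rho(\phi+\psi*\rho)
\]
maps $\cH$ to $L^2(\rho\,dx\,dt)$. They assume the \emph{source condition}
\begin{equation}\label{eq:source}
(V,W)=B^\gamma g,\qquad \|g\|_{\cH}\le S,\qquad B:=A^*A,
\end{equation}
with $0<\gamma<1$. Their main result \cite[Theorem 4.10]{HOY} concerns \eqref{eq:gf} on an interval, with $K_1,K_2\in C^6$ and $\rho$ twice continuously differentiable. For $L\propto N^\beta$ and a regularization parameter $\lambda\propto N^{-\alpha}$, it bounds the $\cH$-error of a finite-difference kernel estimator by a multiple of
\begin{equation}\label{eq:old}
N^{-\min\{\alpha\gamma,\ (\beta_1-3\alpha)/2\}},\qquad \beta_1:=\min\{1,\beta\},\quad 0<\alpha<\beta_1/3 .
\end{equation}
In terms of the mesh size $h=\Delta x+\Delta t$, the best choice of $\alpha$ gives $h^{\gamma/(2\gamma+3)}$.

\paragraph{Main results and structure of the paper.}
We construct a kernel estimator for which \eqref{eq:old} is replaced by
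\begin{equation}\label{eq:new}
N^{-\min\{\alpha\gamma,\ 2\beta_1-\alpha\}},\qquad 0<\alpha<2\beta_1 .
\end{equation}
The resulting rate is $h^{2\gamma/(\gamma+1)}$, so the exponent is multiplied by a factor between five and six. For example, when $\gamma=1/2$ and $L=N$, the bound $N^{-1/8}$ becomes $N^{-2/3}$. This is the case $s=2$ of a scale of sharp exponents,
\begin{equation}\label{eq:mu}
\mu=\mu(s,\gamma):=\frac{2\gamma s(s-1)}{s+2\gamma(s-1)},\qquad s=2,3,\dots,\quad 0<\gamma\le1 .
\end{equation}

\begin{enumerate}
\item Section~\ref{sec:flows} specifies the flows and the hypotheses, and compares them with those of \cite{HOY}.

\item Section~\ref{sec:estimator} defines the estimator and gives its finite kernel expansion. It is a function of the mesh values alone, whereas the scheme analyzed in \cite{HOY} also contains the exact convolution $\psi*\rho$ and exact derivatives of $U'(\rho)$.

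\item Section~\ref{sec:upper} proves the upper bound (Theorem~\ref{thm:total}). If $K_1,K_2\in C^{2s+2}$ and $\rho\in C^s$ solves \eqref{eq:gf} on an interval or on $\TT^d$, then
\[
\big\|(\widehat V,\widehat W)-(V,W)\big\|_{\cH}\le C\,h^{\mu}.
\]
The same bound holds for positive $C^{s+1}$ solutions of \eqref{eq:hf} on $\TT^d$.

\item Section~\ref{sec:lower} shows that, for gradient flows, no estimator has a worst-case error of smaller order over this class (Theorem~\ref{thm:lower}). This holds when $\Delta t\asymp\Delta x$, and in dimension $d\ge2$ whenever $\Delta t\lesssim\Delta x$. For $\Delta t\asymp\Delta x$, the order $h^\mu$ is also the exact minimax rate for a fixed Sobolev kernel.
\end{enumerate}

\paragraph{Related work.}
The operator $A$, the density-weighted loss and the condition \eqref{eq:source} are taken from \cite{HOY}. Lang and Lu \cite{LL} learn an interaction kernel from mesh data and judge their rate against the order of the quadrature rule. Weak formulations, which move derivatives off the data, are central to their method and to \cite{MB,GLL}. Sparse recovery in \eqref{eq:gf} is studied in \cite{CEMT}, and discretization errors in the kernel learning of finite-dimensional Hamiltonian systems in \cite{HMOV}. Statistical results include inference of an interaction potential from noisy density values \cite{NPR,CN} and minimax rates for time-dependent velocity fields observed through random snapshots \cite{YBM}. These works use other models, losses or classes of unknowns. We know of no earlier lower bound for the problem of \cite{HOY}.

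A first-order scheme perturbs $A(V,W)=f$ by $O(h)$ in $L^2$. For an arbitrary perturbation of that size, the optimal rate of classical regularization theory is $h^{2\gamma/(2\gamma+1)}$ \cite{EHN}. Our rate is faster because our perturbation is $O(h^2)$ in a weaker norm. The use of weak norms of the noise is a known idea; see \cite{ELN,MT}, and \cite{HW} for errors in the operator as well. The work here is to obtain such a bound for a nonlinear, possibly degenerate equation whose operator and weight are known only on the mesh, and to show that solutions of the equation saturate it. The lower bounds use the two-point principle of optimal recovery \cite{MR} together with aliasing.

\section{Wasserstein flows and standing hypotheses}\label{sec:flows}

\subsection{Domains and notation}

The spatial domain $\Omega$ is either $[0,1]$, in which case $d=1$, or $\TT^d=(\mathbb R/\ZZ)^d$. Interaction potentials are defined on $\Omega'=[-1,1]$ or $\Omega'=\TT^d$, respectively, and $(\psi*\rho)(t,x)=\int_\Omega\psi(x-y)\rho(t,y)\,dy$. They need not be even. Put $Q=[0,T]\times\Omega$. The data are
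\begin{equation}\label{eq:data}
\rho(l\Delta t,n\Delta x),\qquad 1\le l\le L,\quad n\in\{1,\dots,N\}^d,\qquad \Delta t=T/L,\quad \Delta x=1/N .
\end{equation}
We fix an integer $s\ge2$ and write
\[
r:=s-1,\qquad h:=\Delta x+\Delta t .
\]
We assume $N,L>s$ and $h\le1$. The $C^k$ norm is the largest supremum norm of a partial derivative of total order at most $k$. The operators $\nabla$ and $\Delta$ act on $x$. For a weight $\sigma\ge0$ we put $\langle F,G\rangle_\sigma=\int_QFG\sigma$, with norm $\|\cdot\|_\sigma$. Our weak norm is
\[
\|F\|_*:=\sup\Big\{\int_QF\zeta:\ \|\zeta\|_{H^1(Q)}\le1\Big\}.
\]
The test functions $\zeta$ are not required to vanish on the boundary of $Q$.

\subsection{The two flows}

Let $P$ be the pressure, defined by $P'(\tau)=\tau U''(\tau)$, and put $p=P(\rho)$. Then $\Delta_\rho U'(\rho)=\Delta p$, and \eqref{eq:gf} becomes
\begin{equation}\label{eq:gf2}
A(V,W)=f:=\partial_t\rho-\Delta p .
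\end{equation}
On $[0,1]$ we require the flux $\partial_xp+\rho\,\partial_x(V+W*\rho)$ to vanish at both endpoints.

For a positive function $\sigma$ on $[0,T]\times\TT^d$, let $\Phi[\sigma]$ be, at each time, the mean-zero solution of
\[
-\Delta_\sigma\Phi=\partial_t\sigma-\int_\Omega\partial_t\sigma\,dx,
\]
and set $X[\sigma]:=\partial_t\sigma\,\nabla\Phi-\sigma\,\nabla^2\Phi\,\nabla\Phi$. The Christoffel term is $\Gamma_W(\partial_t\rho,\partial_t\rho)=\nabla\cdot X[\rho]$ \cite{CLZ}. Thus \eqref{eq:hf} becomes
\begin{equation}\label{eq:hf2}
A(V,W)=f:=\partial_{tt}\rho+\nabla\cdot X[\rho]-\Delta p .
\end{equation}

\subsection{Hypotheses}

Let $K_1$ and $K_2$ be Mercer kernels on $\Omega$ and $\Omega'$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\cH$, and $\theta=(V,W)\in\cH$ for the unknown.

\begin{description}
\item[(K)] $\|\phi\|_{H^{s+1}(\Omega)}+\|\psi\|_{H^{s+1}(\Omega')}\le\kappa\|(\phi,\psi)\|$ for all $(\phi,\psi)\in\cH$.
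\item[(G)] $\rho$ is a trajectory of probability densities solving \eqref{eq:gf2}. The norms $\|\rho\|_{C^s(Q)}$, $\|V\|_{C^{s+1}}$, $\|W\|_{C^{s+1}}$ and the $C^{s+1}$ norm of $P$ on the range of $\rho$ are at most $M$.
\item[(H)] $\Omega=\TT^d$, and (G) holds with \eqref{eq:hf2} in place of \eqref{eq:gf2}. In addition, $\|\rho\|_{C^{s+1}(Q)}\le M$ and $\rho\ge1/M$.
\end{description}

Outside Section~\ref{sec:lower}, $C$ denotes constants depending only on $s,d,T,M,\kappa$. Under (H), we take $h$ below a threshold depending on the same quantities.

\begin{remark}[Comparison of hypotheses]
If $K_j\in C^{2s+2}$, then $\cH_{K_j}$ embeds in $C^{s+1}$, with norm controlled by $\|K_j\|_{C^{2s+2}}^{1/2}$ \cite{Zhou}. Condition (K) then holds, and the bounds on $V$ and $W$ follow from a bound on $\|\theta\|$. For $s=2$ this covers the $C^6$ kernels of \cite{HOY}. We read the class $C^{2,2}$ of that paper as $C^2(Q)$, since its proofs use the derivatives of $\rho$ of total order at most two.

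Two of our conditions are not stated in \cite{HOY}: the no-flux condition, and $P\in C^3$ in place of $U\in C^2$. We use them only to recover the diffusion term from \eqref{eq:data}, and neither is needed when $U=0$.
\end{remark}

\section{A structure-preserving kernel estimator}\label{sec:estimator}

\subsection{Operator bounds}

For $z=(\phi,\psi)\in\cH$ and a function $\sigma$ on $Q$, put
\[
\Psi_\sigma z:=\phi+\psi*\sigma,\qquad A_\sigma z:=\nabla\cdot(\sigma\nabla\Psi_\sigma z).
\]
Thus $A=A_\rho$ and $\langle By,z\rangle=\langle Ay,Az\rangle_\rho$. The lemmas of Sections~\ref{sec:estimator} and~\ref{sec:upper} are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:operator}
Assume {\rm(K)}, and let $\|\sigma\|_{C^s(Q)},\|\sigma'\|_{C^s(Q)}\le C$. For all $z\in\cH$,
\begin{gather*}
\sup_t\|\Psi_\sigma z\|_{H^{s+1}(\Omega)}+\|A_\sigma z\|_{H^r(Q)}\le C\|z\|,\\
\|(A_\sigma-A_{\sigma'})z\|_{L^2(Q)}\le C\|\sigma-\sigma'\|_{C^1}\|z\|,\qquad
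\|(A_\sigma-A_{\sigma'})z\|_*\le C\|\sigma-\sigma'\|_{C^0}\|z\| .
\end{gather*}
\end{lemma}

\subsection{Reconstruction of the trajectory}

We use a standard local quasi-interpolant. Fix $\varphi\in C_c^\infty(-1,1)$ with $\sum_{n\in\ZZ}\varphi(\cdot-n)=1$. For a function $g$ of one variable sampled with step $\delta$, set
\[
\cI_\delta g:=\sum_n\varphi(\cdot/\delta-n)\,g_n .
\]
Here $g_n$ is the polynomial of degree at most $s$ that interpolates $g$ at the nodes with indices $n,\dots,n+s$. On an interval, these indices are shifted by the least amount that makes all the nodes available. Let $\cI_t$ be this operator in time, let $\cI_x$ be its tensor product in the $d$ spatial variables, and let $\cI=\cI_t\cI_x$.

Both $\cI_t$ and $\cI_x$ are local and reproduce polynomials of degree at most $s$. By the Bramble--Hilbert lemma \cite[Chapter 4]{BS}, for $0\le j\le k\le s+1$ the Sobolev seminorms satisfy
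\begin{equation}\label{eq:BH}
|g-\cI_tg|_{W^{j,q}(0,T)}\le C\Delta t^{\,k-j}|g|_{W^{k,q}(0,T)},\qquad
|g-\cI_xg|_{W^{j,q}(\Omega)}\le C\Delta x^{k-j}|g|_{W^{k,q}(\Omega)} .
\end{equation}
These bounds hold if $kq$ exceeds the number of variables, and also if $q=\infty$ and $g\in C^k$.

\begin{lemma}\label{lem:interp}
For $0\le j\le k\le s+1$ and any ratio $\Delta t/\Delta x$, we have $\|g-\cI g\|_{C^j(Q)}\le Ch^{k-j}\|g\|_{C^k(Q)}$.
\end{lemma}

The data determine the smooth functions
\[
\trho:=\cI\rho+\max\{0,-\min_Q\cI\rho\}\ge0,\qquad \widetilde p:=\cI\big(P(\rho)\big).
\]
Since $\rho\ge0$, the added constant is at most $\|\rho-\cI\rho\|_{C^0}$. Hence
\begin{equation}\label{eq:rho}
\|\trho-\rho\|_{C^j(Q)}\le Ch^{s-j},\qquad 0\le j\le s .
\end{equation}
We define $\tA:=A_{\trho}$ and
\[
\tf:=\partial_t\trho-\Delta\widetilde p\quad\text{under (G)},\qquad
\tf:=\partial_{tt}\trho+\nabla\cdot X[\trho]-\Delta\widetilde p\quad\text{under (H)}.
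\]

\subsection{The estimator and its kernel representation}

Let $\mathcal S_h$ be the space of functions that are polynomials of degree at most $s-2$ on each space--time mesh cell. Let $\Pi$ be the orthogonal projection onto $\mathcal S_h$ in $L^2(Q,\trho)$. Since $\trho\le C$, polynomial approximation on each cell, rescaled to the unit cube, gives
\begin{equation}\label{eq:proj}
\|(I-\Pi)F\|_{\trho}\le Ch^r\|F\|_{H^r(Q)} .
\end{equation}
For $\lambda>0$, the estimator is
\begin{equation}\label{eq:est}
\widehat\theta_\lambda=(\widehat V_\lambda,\widehat W_\lambda):=\operatorname*{arg\,min}_{z\in\cH}\ \|\Pi(\tA z-\tf)\|_{\trho}^2+\lambda\|z\|^2 .
\end{equation}
As in \cite{HOY}, the output is a pair of potentials, so the learned equation again has the form \eqref{eq:gf} or \eqref{eq:hf}.

\begin{proposition}[{\bf Kernel representation}]
Let $(\zeta_i)$ be an orthonormal basis of $\mathcal S_h$ in $L^2(Q,\trho)$. Put $\Lambda_iz=\langle\tA z,\zeta_i\rangle_{\trho}$, $\mathbf f_i=\langle\tf,\zeta_i\rangle_{\trho}$, and
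\[
\xi_i=\Big(x\mapsto\Lambda_i\big(K_1(\cdot,x),0\big),\ \ x\mapsto\Lambda_i\big(0,K_2(\cdot,x)\big)\Big),\qquad \mathbf G_{ij}=\Lambda_i\xi_j .
\]
The unique minimizer in \eqref{eq:est} is $\widehat\theta_\lambda=\sum_i\mathbf c_i\xi_i$, where $\mathbf c=(\mathbf G+\lambda I)^{-1}\mathbf f$.
\end{proposition}

\begin{proof}
Each $\Lambda_i$ is bounded by Lemma~\ref{lem:operator}, and the reproducing property identifies $\xi_i$ as its Riesz representer. The loss equals $\sum_i(\langle\xi_i,z\rangle-\mathbf f_i)^2+\lambda\|z\|^2$. It is strictly convex, and its gradient vanishes at the stated element.
\end{proof}

For $s=2$ the loss consists of weighted cell averages of the residual, and the linear system has at most $LN^d$ unknowns. Its entries are integrals of functions determined by the data and the kernels.

\section{Error bounds for the estimator}\label{sec:upper}

Let $\theta_\lambda:=(B+\lambda I)^{-1}B\theta$ be the regularized solution for a fully observed trajectory. Following \cite{HOY}, we split $\widehat\theta_\lambda-\theta$ into the estimation error $\widehat\theta_\lambda-\theta_\lambda$ and the approximation error $\theta_\lambda-\theta$.

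\subsection{The consistency error}

To bound $\Delta(\widetilde p-p)$ by $h^s$ in the weak norm, we need one more derivative of $p$ than (G) assumes. The equation supplies it, even where $P'$ vanishes.

\begin{lemma}[{\bf Regularity of the pressure}]\label{lem:pressure}
Assume {\rm(G)}. Let $q=\infty$ on the interval and $q=2d$ on the torus. Then
\[
\|\Delta p\|_{C^r(Q)}+\sup_t\|p(t,\cdot)\|_{W^{s+1,q}(\Omega)}+\|\partial_t^s\nabla p\|_{L^2(Q)}\le C .
\]
On the interval, we also have $\|\partial_xp(\cdot,x)\|_{C^s[0,T]}\le C$ for $x\in\{0,1\}$.
\end{lemma}

\begin{proposition}[{\bf Consistency in two norms}]\label{prop:cons}
Under {\rm(G)} or {\rm(H)},
\[
\|\tf-f\|_{L^2(Q)}\le Ch^{r},\qquad \|\tf-f\|_*\le Ch^s .
\]
\end{proposition}

\begin{proof}
Assume (G). The term $\partial_t(\trho-\rho)$ satisfies the first bound by \eqref{eq:rho}. It satisfies the second by integration by parts in $t$ and the trace inequality. For the pressure, write
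\[
p-\widetilde p=(I-\cI_t)p+\cI_t(I-\cI_x)p .
\]
The operator $\cI_t$ commutes with spatial derivatives. At each time it combines boundedly many time slices with bounded coefficients. Hence \eqref{eq:BH} and Lemma~\ref{lem:pressure} give
\begin{align*}
\|\Delta(p-\widetilde p)\|_{L^2(Q)}&\le C\Delta t^{\,r}\|\Delta p\|_{C^r}+C\Delta x^{r}\sup_t\|p\|_{W^{s+1,q}}\le Ch^r,\\
\|\nabla(p-\widetilde p)\|_{L^2(Q)}&\le C\Delta t^{\,s}\|\partial_t^s\nabla p\|_{L^2}+C\Delta x^{s}\sup_t\|p\|_{W^{s+1,q}}\le Ch^s .
\end{align*}
On the interval, the same splitting and the last assertion of Lemma~\ref{lem:pressure} give $|\partial_x(p-\widetilde p)|\le Ch^s$ at $x=0,1$. Integration by parts in $x$ now yields $\|\Delta(p-\widetilde p)\|_*\le Ch^s$ on either domain.

Assume (H). For small $h$ we have $\trho=\cI\rho\ge1/(2M)$, and Lemma~\ref{lem:interp} gives
\[
\|\trho-\rho\|_{C^j}+\|\widetilde p-p\|_{C^j}\le Ch^{s+1-j},\qquad j\le2 .
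\]
So $\partial_{tt}(\trho-\rho)$ and $\Delta(\widetilde p-p)$ satisfy both bounds, the second after one integration by parts.

It remains to treat $X$. For $\sigma\in\{\rho,\trho\}$ and mean-zero $u$, elliptic regularity \cite[Chapter 9]{GT} gives $\|u\|_{W^{2+j,4}}\le C\|\Delta_\sigma u\|_{W^{j,4}}$ for $j=0,1$, at each time. Hence $\Phi=\Phi[\rho]$ and $\widetilde\Phi=\Phi[\trho]$ are bounded in $W^{3,4}$. Moreover,
\[
-\Delta_\rho(\widetilde\Phi-\Phi)=\partial_t(\trho-\rho)-\int_\Omega\partial_t(\trho-\rho)\,dx+\nabla\cdot\big((\trho-\rho)\nabla\widetilde\Phi\big).
\]
The right side is $O(h^{s-j})$ in $W^{j,4}$, so $\|\widetilde\Phi-\Phi\|_{W^{2+j,4}}\le Ch^{s-j}$. H\"older's inequality gives $\|X[\trho]-X[\rho]\|_{H^j(\Omega)}\le Ch^{s-j}$ for $j=0,1$, uniformly in time. Both bounds for its divergence follow.
\end{proof}

\subsection{The estimation error}

The next inequality lets us work without a lower bound on the density.

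\begin{lemma}\label{lem:product}
If $\|\sigma\|_{C^s(Q)}\le C$, $u\in H^r(Q)$ and $0<\ell\le1$, then
\[
\|\sigma u\|_{H^1(Q)}+\|u\nabla\sigma\|_{L^2(Q)}\le C\ell^{-1}\big(\|\sigma u\|_{L^2(Q)}+\ell^r\|u\|_{H^r(Q)}\big).
\]
\end{lemma}

\begin{theorem}[{\bf Estimation error}]\label{thm:estimation}
Assume {\rm(K)} and either {\rm(G)} or {\rm(H)}. If $h^{2r}\le\lambda\le1$, then
\[
\|\widehat\theta_\lambda-\theta_\lambda\|\le C(1+\|\theta\|)\,h^s\lambda^{-s/(2r)} .
\]
\end{theorem}

\begin{proof}
Put $\ell=\lambda^{1/(2r)}\in[h,1]$ and $b=1+\|\theta\|$. Define
\[
z=\widehat\theta_\lambda-\theta_\lambda,\qquad y=\theta-\theta_\lambda=\lambda(B+\lambda I)^{-1}\theta,\qquad u=\tA z,\qquad E^2=\|\Pi u\|_{\trho}^2+\lambda\|z\|^2 .
\]
The spectral theorem gives $\|\theta_\lambda\|\le b$, $\|y\|\le b$ and $\|Ay\|_\rho\le\ell^rb$. We also have $\|z\|\le\ell^{-r}E$. By Lemma~\ref{lem:operator} and \eqref{eq:proj},
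\[
\|u\|_{H^r}\le C\ell^{-r}E,\qquad \|u\|_{\trho}\le E+Ch^r\ell^{-r}E\le CE .
\]
Applying Lemma~\ref{lem:product} to the pairs $(\trho,u)$ and $(\rho,Ay)$, we obtain
\begin{equation}\label{eq:H1}
\|\trho u\|_{H^1}+\|u\nabla\trho\|_{L^2}\le C\ell^{-1}E,\qquad \|\rho Ay\|_{H^1}\le C\ell^{r-1}b .
\end{equation}
Since $f=A\theta$, we can write
\[
\tf-\tA\theta_\lambda=Ay+R,\qquad R:=(\tf-f)+(A-\tA)\theta_\lambda .
\]
Proposition~\ref{prop:cons}, Lemma~\ref{lem:operator} and \eqref{eq:rho} give
\begin{equation}\label{eq:R}
\|R\|_{L^2}\le Cbh^r,\qquad \|R\|_*\le Cbh^s .
\end{equation}

The optimality conditions for $\widehat\theta_\lambda$ and $\theta_\lambda$, tested with $z$, are
\[
\langle\Pi(\tA\widehat\theta_\lambda-\tf),\Pi u\rangle_{\trho}+\lambda\langle\widehat\theta_\lambda,z\rangle=0,\qquad
\lambda\langle\theta_\lambda,z\rangle=\langle Ay,Az\rangle_\rho .
\]
Subtracting them gives
\[
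E^2=\langle\Pi(Ay+R),\Pi u\rangle_{\trho}-\langle Ay,Az\rangle_\rho=J_1+J_2+J_3-J_4,
\]
where
\begin{align*}
J_1&=\int_QR\,\trho u,& J_2&=\int_Q(\rho Ay)\,(\tA-A)z,\\
J_3&=\int_Q(\trho-\rho)(Ay)\,u,& J_4&=\big\langle(I-\Pi)(Ay+R),(I-\Pi)u\big\rangle_{\trho}.
\end{align*}
We claim that each $|J_i|$ is at most $Cbh^s\ell^{-1}E$.

For $J_1$, this follows from \eqref{eq:H1} and \eqref{eq:R}. For $J_2$, we have
\[
|J_2|\le\|\rho Ay\|_{H^1}\|(\tA-A)z\|_*\le C\ell^{r-1}b\cdot h^s\ell^{-r}E .
\]
For $J_3$, use the pointwise bounds
\[
|Ay|\le(\rho+|\nabla\rho|)\big(|\nabla\Psi_\rho y|+|\Delta\Psi_\rho y|\big),\qquad \rho+|\nabla\rho|\le\trho+|\nabla\trho|+Ch^r .
\]
Together with \eqref{eq:H1}, they yield
\[
|J_3|\le Ch^s\|y\|\big(\|\trho u\|_{L^2}+\|u\nabla\trho\|_{L^2}+h^r\|u\|_{L^2}\big)\le Cbh^s\ell^{-1}E .
\]
Finally, \eqref{eq:proj} and \eqref{eq:R} give
\[
|J_4|\le Cbh^r\cdot h^r\ell^{-r}E=Cbh^s\ell^{-1}(h/\ell)^{r-1}E\le Cbh^s\ell^{-1}E .
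\]
Therefore $E\le Cbh^s\ell^{-1}$, and $\|z\|\le\ell^{-r}E\le Cb(h/\ell)^s$.
\end{proof}

\subsection{The total reconstruction error}

\begin{theorem}[{\bf Total reconstruction error}]\label{thm:total}
Assume {\rm(K)}, either {\rm(G)} or {\rm(H)}, and the source condition \eqref{eq:source} with $0<\gamma\le1$. For $h^{2(s-1)}\le\lambda\le1$,
\begin{equation}\label{eq:total}
\big\|(\widehat V_\lambda,\widehat W_\lambda)-(V,W)\big\|\le S\lambda^\gamma+C(1+S)\,h^s\lambda^{-\frac{s}{2(s-1)}} .
\end{equation}
With $\mu$ as in \eqref{eq:mu} and $\lambda=h^{\mu/\gamma}$, the error is at most $C(1+S)h^\mu$.

In particular, for $s=2$ the right side of \eqref{eq:total} is $S\lambda^\gamma+C(1+S)h^2/\lambda$. This gives \eqref{eq:new} and the rate $h^{2\gamma/(\gamma+1)}$.
\end{theorem}

\begin{proof}
Since $\lambda\tau^\gamma/(\tau+\lambda)\le\lambda^\gamma$ for all $\tau\ge0$, the source condition gives $\|\theta-\theta_\lambda\|\le S\lambda^\gamma$. Also $\|\theta\|\le S\|B\|^\gamma\le CS$ by Lemma~\ref{lem:operator}. Theorem~\ref{thm:estimation} then gives \eqref{eq:total}.

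The exponent $\mu/\gamma=2rs/(s+2\gamma r)$ is less than $2r$, so $\lambda=h^{\mu/\gamma}$ is admissible. For this choice, $\lambda^\gamma=h^s\lambda^{-s/(2r)}=h^\mu$. Finally, $L\propto N^\beta$ implies $h\asymp N^{-\beta_1}$, which gives \eqref{eq:new}.
\end{proof}

\begin{remark}
For fixed $\gamma$, we have $\mu(s,\gamma)\to\infty$ as $s\to\infty$. If the kernels, the pressure law and the trajectory are smooth, then any algebraic rate is reached by a suitable choice of $s$.
\end{remark}

\section{Optimality of the convergence rates}\label{sec:lower}

A lower bound for the class in Theorem~\ref{thm:total} follows from one for a subclass. We take $P=0$ and $K_2=0$, so that $W=0$ and
\[
\partial_t\rho=\nabla\cdot(\rho\nabla V).
\]
Write $K=K_1$, and let $\mathcal C(K)$ be the set of pairs $(\rho,V)$ that satisfy (G) and \eqref{eq:source}. The minimax error is
\[
\mathcal E_{N,L}(K):=\inf_{\widehat V}\ \sup_{(\rho,V)\in\mathcal C(K)}\|\widehat V-V\|_{\cH_K},
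\]
where $\widehat V$ ranges over all functions of the data \eqref{eq:data}. Put $\underline h=\min\{\Delta x,\Delta t\}$. Let $h_*=\underline h$ if $d=1$, and $h_*=\Delta x$ if $d\ge2$.

\begin{theorem}[{\bf Minimax lower bounds}]\label{thm:lower}
Fix $s\ge2$, $0<\gamma\le1$ and $S,T>0$. Let $M\ge M_0$, where $M_0$ is a constant depending only on $s$ and $d$. There is $c_*>0$ such that the following statements hold.
\begin{description}
\item[(i)] For every mesh with $h_*$ small enough, there is a Mercer kernel with $\|K\|_{C^{2s+2}}\le1$ and $\mathcal E_{N,L}(K)\ge c_*h_*^{\mu}$.
\item[(ii)] For every sequence $\delta_N\to0$, there is a single Mercer kernel $K\in C^{2s+2}$ such that $\mathcal E_{N,N}(K)\ge\delta_NN^{-\mu}$ for infinitely many $N$.
\item[(iii)] Let $\Omega=\TT^d$ with $d<2s+2$, and let $K$ be the Sobolev kernel
\[
K(x,y)=\sum_{n\in\ZZ^d\setminus\{0\}}|2\pi n|^{-2s-2}\cos\big(2\pi n\cdot(x-y)\big).
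\]
Then $\mathcal E_{N,L}(K)\ge c_*\underline h^{\,\mu}$ whenever $\underline h$ is small enough. This remains true if the class is restricted to smooth trajectories with $1/2\le\rho\le3/2$.
\end{description}
\end{theorem}

All these kernels satisfy (K). For $\Delta t\asymp\Delta x$, Theorems~\ref{thm:total} and~\ref{thm:lower} therefore give
\[
\sup_{\|K\|_{C^{2s+2}}\le1}\mathcal E_{N,L}(K)\asymp h^\mu,
\]
and $\mathcal E_{N,L}(K)\asymp h^\mu$ for the Sobolev kernel.

The idea is that a travelling wave whose wavelength is comparable to the mesh size can have the same samples as a much slower stationary oscillation. The travelling wave can be placed in the initial density, while the stationary oscillation can be produced by changing $V$.

\subsection{Reduction to two solutions}

Let $c_0\in(0,1/2]$, and define
\begin{equation}\label{eq:lattice}
\tau=\frac{\Delta t}{\lceil\Delta t/\underline h\rceil},\qquad a=\frac{\Delta x}{\lceil\Delta x/(c_0\tau)\rceil}.
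\end{equation}
The mesh lies in $\tau\ZZ\times a\ZZ^d$. Moreover, $c_0/2\le a/\tau\le c_0$ and $c_0\underline h/4\le a\le\underline h$. In the proof of (i) for $d\ge2$, we take $a=\Delta x$ instead. In all cases, set
\begin{equation}\label{eq:param}
\eps=c_0a^s,\qquad k=\eps^{-1/(s+2\gamma r)},\qquad\text{so that}\qquad \eps k^s=k^{-2\gamma r}=\eps^{\mu/s}\le1 .
\end{equation}
For fixed $c_0$, we have $k\to\infty$ and $ak\to0$ as $a\to0$.

Throughout this section, we first choose $c_0$ small. We then take $a$ so small that $ak$, $1/k$ and $\eps$ are as small as required. The constants $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend neither on $c_0$ nor on the mesh.

\begin{lemma}\label{lem:two}
Let $c\in[c_0/4,c_0]$ and $\overline V,\phi\in\cH_K$. Suppose that the potentials
\[
V^0=c\overline V,\qquad V^1=c\overline V+c\,\eps k^s\phi
\]
generate trajectories $\rho^0,\rho^1$ of probability densities that agree on the mesh and have $C^s$ norms at most $M$. Suppose that the corresponding operators $B_0,B_1$ are injective, that their ranges contain $\overline V$ and $\phi$, and that for $i=0,1$,
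\begin{equation}\label{eq:crit}
\|\overline V\|_{C^{s+1}},\ \ \|\phi\|_{C^{s+1}},\ \ \|\overline V\|,\ \ \|\phi\|,\ \ \|\phi\|^{-1},\ \ \|B_i^{-1}\overline V\|,\ \ k^{-2r}\|B_i^{-1}\phi\|\ \le\ C_1 .
\end{equation}
If $2C_1c_0\le\min\{S,M\}$, then $\mathcal E_{N,L}(K)\ge c_0^{1+\mu/s}a^\mu/(8C_1)$.
\end{lemma}

\begin{proof}
The moment inequality $\|B_i^{-\gamma}g\|\le\|g\|^{1-\gamma}\|B_i^{-1}g\|^\gamma$ gives
\[
\|B_i^{-\gamma}V^i\|\le cC_1(1+\eps k^{s+2\gamma r})=2cC_1\le S .
\]
Also $\|V^i\|_{C^{s+1}}\le2cC_1\le M$. Thus both pairs belong to $\mathcal C(K)$. An estimator returns the same output for both, so one of its two errors is at least $\frac12\|V^1-V^0\|\ge c\,\eps^{\mu/s}/(2C_1)$.
\end{proof}

\subsection{Kernels of class $C^{2s+2}$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
\emph{Step 1: aliasing.} We choose a wave vector $\nu$ and a constant velocity $v$. For $d=1$, let
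\[
\nu=k+1/a,\qquad v=c=1/(\nu\tau).
\]
For $d\ge2$, let $c=c_0$ and
\[
\nu=(k,1/a,0,\dots,0),\qquad v=c\,(1,-ak,0,\dots,0).
\]
In both cases $v_1=c\in[c_0/4,c_0]$ and $|\nu|\le2/a$. The quantity $\nu\cdot(x-tv)-kx_1$ equals $x/a-t/\tau$ in the first case and $x_2/a$ in the second. Hence
\begin{equation}\label{eq:alias}
\nu\cdot(x-tv)-kx_1\in\ZZ\qquad\text{at every mesh point}.
\end{equation}

\emph{Step 2: the two solutions.} Fix an open cube $D\subset(0,1/2)^d$ and a function $\omega\in C_c^\infty(D)$ equal to one on a smaller open cube $D'$. Fix a nonzero $m\in C_c^\infty(D')$ with $m\ge0$ and $\|m\|_{C^s}\le1/2$. Let $\rho_*$ be $1-\int m$ times a fixed smooth probability density supported in $(1/2,1)^d$. The function
\[
\overline\rho(t,x)=m(x-tv)+\rho_*(x)
\]
has $C^s$ norm at most $M_0-1$, for some $M_0=M_0(s,d)\ge2$. With $\mathbf e_1$ the first coordinate vector, put
\[
G(\xi,\vartheta)=(1+\eps\cos2\pi\vartheta)\ m\Big(\xi+\frac{\eps\sin2\pi\vartheta}{2\pi k}\,\mathbf e_1\Big),
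\]
and define
\begin{align*}
\rho^0&=G\big(x-tv,\ \nu\cdot(x-tv)\big)+\big(1+\eps'\sin^2(\pi x_1/a)\big)\rho_*,\\
\rho^1&=G(x-tv,\ kx_1)+\rho_* .
\end{align*}
The constant $\eps'$ is chosen so that $\rho^0$ has mass one. The first term of $\rho^0$ has time-independent mass $\int m+O(\eps)$, and $\int\rho_*\sin^2(\pi x_1/a)\to\frac12\int\rho_*>0$. Thus $\eps'=O(\eps)$, and both functions are nonnegative. By \eqref{eq:alias}, they agree on the mesh.

The function $G(\xi,\vartheta)-m(\xi)$ has $C^s$ norm $O(\eps)$. Therefore
\begin{equation}\label{eq:close}
\|\rho^i-\overline\rho\|_{C^j(Q)}\le C\eps a^{-j}=Cc_0a^{s-j},\qquad 0\le j\le s .
\end{equation}
For small $c_0$, this gives $\|\rho^i\|_{C^s}\le M$, and the terms containing $G$ remain supported in $D'$ for $0\le t\le T$.

The first term of $\rho^0$ solves the continuity equation with velocity $v$. With $Y(x_1)=x_1+\eps\sin(2\pi kx_1)/(2\pi k)$, the first term of $\rho^1$ is
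\[
Y'(x_1)\,m\big(Y(x_1)-ct,\ x_2-tv_2,\dots,\ x_d-tv_d\big).
\]
It has mass $\int m$ and solves the continuity equation with velocity $(c/Y'(x_1),v_2,\dots,v_d)$. On $D'$, these two velocities equal $-\nabla V^0$ and $-\nabla V^1$ if we set
\[
\overline V(x)=-\omega(x)\,\frac{v\cdot x}{c},\qquad
\phi(x)=k^{-s}\omega(x)\int_0^{x_1}\frac{\cos2\pi k\xi}{1+\eps\cos2\pi k\xi}\,d\xi .
\]
Both potentials vanish near the support of $\rho_*$ and near the boundary of $[0,1]^d$. Hence $(\rho^0,V^0)$ and $(\rho^1,V^1)$ are exact gradient flows.

The integral in the definition of $\phi$ is $O(k^{-1}+\eps)=O(k^{-1})$. Consequently,
\begin{equation}\label{eq:phi}
\|\overline V\|_{C^j}\le C,\qquad \|\phi\|_{C^j}\le Ck^{j-s-1},\qquad 0\le j\le2s+2 .
\end{equation}

\emph{Step 3: the kernel.} Put $b_\sigma(g,g')=\int_Q\sigma\,\Delta_\sigma g\,\Delta_\sigma g'$. On $D'$ we have $\nabla\overline V=-v/c$, $\nabla\phi=O(k^{-s})$, and
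\[
\Delta\phi=-\frac{2\pi k^{-r}\sin2\pi kx_1}{(1+\eps\cos2\pi kx_1)^2}.
\]
Hence, as $a\to0$,
\[
b_{\overline\rho}(\overline V,\overline V)\to T\int m(\partial_1m)^2>0,\qquad
k^{2r}b_{\overline\rho}(\phi,\phi)\to2\pi^2T\int m^3>0 .
\]
Two integrations by parts give $b_{\overline\rho}(\overline V,\phi)=\int_Q\phi\,\Delta_{\overline\rho}(\overline\rho\,\Delta_{\overline\rho}\overline V)=O(k^{-s-1})$. For $\eta>0$, define
\[
g_1=\eta\overline V,\qquad
g_2=\eta\Big(\phi-\frac{b_{\overline\rho}(\overline V,\phi)}{b_{\overline\rho}(\overline V,\overline V)}\,\overline V\Big),\qquad
K(x,y)=g_1(x)g_1(y)+g_2(x)g_2(y).
\]
The function $g_2/\eta$ satisfies the same bounds as $\phi$ in \eqref{eq:phi}, so $\|K\|_{C^{2s+2}}\le C\eta^2$. Fix $\eta$, independently of $c_0$ and the mesh, so that this norm is at most one. The functions $g_1,g_2$ are $b_{\overline\rho}$-orthogonal, with $b_{\overline\rho}(g_1,g_1)\asymp1$ and $b_{\overline\rho}(g_2,g_2)\asymp k^{-2r}$. They are therefore linearly independent and form an orthonormal basis of $\cH_K$. In particular, $\|\overline V\|\asymp\|\phi\|\asymp1$.

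\emph{Step 4: the source condition.} By \eqref{eq:close} and $a\le1/k$,
\[
|b_{\rho^i}(g,g')-b_{\overline\rho}(g,g')|\le Ck^{-r}\|g\|_{C^2}\|g'\|_{C^2}.
\]
Since $\|g_1\|_{C^2}\le C$ and $\|g_2\|_{C^2}\le Ck^{-r}$, the symmetric matrix of $B_i$ in the basis $(g_1,g_2)$ has entries
\[
b_{11}\asymp1,\qquad b_{22}\asymp k^{-2r},\qquad b_{12}=O(k^{-2r}).
\]
Its determinant is $\asymp k^{-2r}$. Cramer's rule gives $\|B_i^{-1}g_1\|\le C$ and $\|B_i^{-1}\|\le Ck^{2r}$. Thus \eqref{eq:crit} holds with $C_1$ independent of $c_0$, and Lemma~\ref{lem:two} applies once $c_0$ is small. Since $a\ge c_0h_*/4$, this proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Take pairwise disjoint open cubes $D_j\subset(0,1/2)^d$, $j\ge1$. Run the preceding construction in $D_j$, with $\eta$ so small that the kernel has $C^{2s+2}$ norm at most $2^{-j}$. For all large $L=N$ it gives a lower bound $c_jN^{-\mu}$, where $c_j>0$ does not depend on $N$. Choose such values $N_1<N_2<\cdots$ with $\delta_{N_j}\le c_j$. Let $K^{(j)}$ be the corresponding kernels, and put $K=\sum_jK^{(j)}\in C^{2s+2}$.

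Elements of different spaces $\cH_{K^{(j)}}$ have disjoint supports, so $\cH_K$ is the orthogonal sum of these spaces. Since $\Delta_\rho$ is local, the operator $B$ of any trajectory is block diagonal in this sum. The two solutions of stage $j$ therefore belong to $\mathcal C(K)$, and the distance between their potentials is unchanged. Hence $\mathcal E_{N_j,N_j}(K)\ge c_jN_j^{-\mu}$.
\end{proof}

\subsection{The Sobolev kernel}

The first construction cuts off the potentials where the density vanishes. For positive densities we localize by modulating the phase of the wave.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
\emph{Step 1: a background flow.} Use \eqref{eq:lattice} and put $c=a/\tau$. Choose $x_*\in a\ZZ$ with $|x_*-1/4|\le a$, and write $y=x_1-x_*$. At every mesh point, $y$ and $ct$ belong to $a\ZZ$. All functions below depend on $x$ only through $y$. We define densities and potentials for $0\le x_1\le1/2$ and extend them evenly and periodically. The mesh is invariant under this reflection.

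Let $\delta=1/50$ and assume $c_0T\le\delta$. Fix the following smooth functions:
\begin{itemize}
\item an odd $\chi\in C_c^\infty(-\delta,\delta)$ with $\chi(y)=y$ for $|y|\le\delta/2$;
\item an even $\omega\in C_c^\infty(-3\delta,3\delta)$ equal to one on $[-2\delta,2\delta]$;
\item a function $w\in C_c^\infty(-5\delta,5\delta)$ equal to one on $[-4\delta,4\delta]$.
\end{itemize}
Let $m$ solve $\partial_tm+\partial_y(wm)=0$ with $m(0,\cdot)=1$. By the method of characteristics, for $0\le t\le\delta$ we have $m=1$ on $\{|y|\le\delta\}$ and on $\{|y|\ge5\delta\}$. Put
\[
Y(y)=y+ak\chi(y),\qquad u=w/Y',\qquad \overline\rho(t,y)=Y'(y)\,m(ct,y).
\]
For small $ak$, the map $Y$ is a diffeomorphism equal to the identity outside $(-\delta,\delta)$. It follows that $\partial_t\overline\rho+\partial_y(cu\overline\rho)=0$. Moreover, $\overline\rho$ has mass one and is stationary on $[-\delta,\delta]$.

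\emph{Step 2: the two solutions.} Let $F(\xi)=\omega(\xi)\sin(2\pi\xi/a)$ and $Z(y)=\sin(2\pi k\chi(y))$. Define
\[
\rho^0=\overline\rho\,\big(1+\eps F(Y(y)-ct)\big),\qquad \rho^1=\overline\rho\,(1+\eps Z).
\]
We have $w=1$ on the support of $F(Y-ct)$, so $(\partial_t+cu\partial_y)F(Y-ct)=0$. Hence $\rho^0$ solves the continuity equation with velocity $cu$. Since $\partial_t\rho^1=\partial_t\overline\rho$, the function $\rho^1$ solves it with velocity $cu/(1+\eps Z)$. At $t=0$ both differences $\rho^i-\overline\rho$ are odd in $y$, so both trajectories have mass one.

At a mesh point, $(Y-ct)/a\in k\chi(y)+\ZZ$. Thus $F(Y-ct)=\omega(Y-ct)Z(y)$ there. This equals $Z(y)$, because $Z(y)\ne0$ implies $|Y-ct|\le2\delta$. So $\rho^0$ and $\rho^1$ agree on the mesh. When $ak\le c_0$, we also have
\begin{equation}\label{eq:near1}
\|\rho^i-1\|_{C^s(Q)}\le C(c_0+ak+\eps a^{-s})\le Cc_0 .
\end{equation}

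The two velocities equal $-\partial_yV^0$ and $-\partial_yV^1$ if $\overline V$ and $\phi$ are the mean-zero functions with
\[
\overline V'=-u,\qquad \phi'=k^{-s}\frac{uZ}{1+\eps Z}.
\]
These are smooth on the torus. For $0\le j\le3s$, we have $\|\overline V\|_{C^{j+1}}\le C$ and $\|\phi\|_{C^{j+1}}\le Ck^{j-s}$. On $\{|y|\le\delta/2\}$, the function $u$ is constant and $Z=\sin2\pi ky$, so $\|\phi''\|_{L^2}\ge k^{-r}/C$. The interpolation inequality
\[
\|\phi''\|_{L^2}\le\|\phi'\|_{L^2}^{r/s}\,\|\phi^{(s+1)}\|_{L^2}^{1/s}
\]
then gives $\|\phi^{(s+1)}\|_{L^2}\ge1/C$.

\emph{Step 3: the source condition.} Write $\dot H^j$ for the mean-zero Sobolev spaces on $\TT^d$. Then $\cH_K=\dot H^{s+1}$, with norm $\|(-\Delta)^{(s+1)/2}g\|_{L^2}$. Step 2 shows that $\|\overline V\|\le C$ and $\|\phi\|\asymp1$. Integration by parts gives
\[
B_i=(-\Delta)^{-s-1}\mathcal L_i,\qquad \mathcal L_ig:=\int_0^T\Delta_{\rho^i}\big(\rho^i\Delta_{\rho^i}g\big)\,dt .
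\]
Multiplication by a $C^s$ function is bounded on $H^s$, $H^{s-1}$ and $H^{s-2}$. By \eqref{eq:near1}, the operator $\mathcal L_i:\dot H^{s+1}\to\dot H^{s-3}$ therefore differs from the isomorphism $T\Delta^2$ by at most $Cc_0$ in norm. For small $c_0$ it is invertible, with inverse bounded by $C$. Hence $B_i$ is injective, and
\[
\|B_i^{-1}g\|\le C\|g\|_{H^{3s-1}}\qquad\text{for }g\in\dot H^{3s-1}.
\]
This gives $\|B_i^{-1}\overline V\|\le C$ and $\|B_i^{-1}\phi\|\le Ck^{2s-2}=Ck^{2r}$. Thus \eqref{eq:crit} holds, and Lemma~\ref{lem:two} gives the lower bound. The bounds $1/2\le\rho^i\le3/2$ follow from \eqref{eq:near1}.
\end{proof}

\section{Conclusion}

For Wasserstein gradient flows sampled with comparable steps in space and time, the best reconstruction rate over $C^6$ kernels and $C^2$ trajectories is $h^{2\gamma/(\gamma+1)}$. With $s$ derivatives of the trajectory and $C^{2s+2}$ kernels, it is $h^{\mu(s,\gamma)}$. The exponents do not depend on the dimension, and kernel ridge regression applied to the reconstructed density and pressure attains them.

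The optimality is in the worst case over the class, and it is realized with $U=0$ and $W=0$. It does not rule out faster rates for a particular nondegenerate diffusion or for smoother kernels. Our upper and lower bounds do not match when $\Delta t\gg\Delta x$, or when $d=1$ and $\Delta t\ll\Delta x$. For Hamiltonian flows we have proved only the upper bound.

\appendix

\section{Proofs of the auxiliary results}\label{app}

\subsection{Proof of Lemma~\ref{lem:operator}}
\begin{proof}
Let $\partial_x^j$ denote any spatial derivative of order $j$. We have $\partial_t^i\partial_x^j(\psi*\sigma)=\partial_x^j\psi*\partial_t^i\sigma$. Young's inequality and (K) give
\[
\sup_t\|\partial_t^i\Psi_\sigma z\|_{H^{s+1}(\Omega)}\le C\|z\|\quad(i\le s),\qquad
\sup_t\|\psi*(\sigma-\sigma')\|_{H^{s+1}(\Omega)}\le C\|\sigma-\sigma'\|_{C^0}\|z\| .
\]
Now apply the product rule to $A_\sigma z=\nabla\sigma\cdot\nabla\Psi_\sigma z+\sigma\Delta\Psi_\sigma z$. A derivative of order at most $r$ involves at most $s$ derivatives of $\sigma$ and at most $s+1$ spatial derivatives of $\Psi_\sigma z$. This proves the first bound.

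Next, $(A_\sigma-A_{\sigma'})z=\nabla\cdot G$, where
\[
G=(\sigma-\sigma')\nabla\Psi_\sigma z+\sigma'\,\nabla\big(\psi*(\sigma-\sigma')\big).
\]
For $j=0,1$, we have $\sup_t\|G\|_{H^j(\Omega)}\le C\|\sigma-\sigma'\|_{C^j}\|z\|$. The case $j=1$ is the $L^2$ bound. On the interval, the embedding $H^{s+1}\subset C^1$ also gives $\|G\|_{C^0}\le C\|\sigma-\sigma'\|_{C^0}\|z\|$. The weak bound follows from the case $j=0$ by integration by parts, with the trace inequality used for the endpoint terms.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:interp}}
\begin{proof}
Write $g-\cI g=(I-\cI_t)g+\cI_t(I-\cI_x)g$, and let $i+j\le k$. By \eqref{eq:BH},
\[
\|\partial_t^i\partial_x^j(I-\cI_t)g\|_{C^0}=\|\partial_t^i(I-\cI_t)\partial_x^jg\|_{C^0}\le C\Delta t^{\,k-i-j}\|g\|_{C^k}.
\]
Taking both orders equal to $i$ in \eqref{eq:BH} shows that $\|\partial_t^i\cI_tF\|_{C^0}\le C\|\partial_t^iF\|_{C^0}$. Therefore
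\[
\|\partial_t^i\partial_x^j\cI_t(I-\cI_x)g\|_{C^0}\le C\|\partial_x^j(I-\cI_x)\partial_t^ig\|_{C^0}\le C\Delta x^{k-i-j}\|g\|_{C^k}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pressure}}
\begin{proof}
The field $J=\rho\nabla(V+W*\rho)$ is bounded in $C^s(Q)$. So $\Delta p=\partial_t\rho-\nabla\cdot J$ is bounded in $C^r(Q)$. The $W^{s+1,q}$ bound follows directly on the interval. On the torus it follows from the Calder\'on--Zygmund inequality $\|\nabla^2u\|_{L^q}\le C\|\Delta u\|_{L^q}$ \cite[Chapter 9]{GT}, applied to the derivatives of $p$. The endpoint assertion holds because $\partial_xp=-J$ at $x=0,1$.

It remains to bound $\partial_t^s\nabla p$. Put $w=\partial_t^r\rho$ and $g=\partial_t^rp$, both of which belong to $C^1(Q)$. By the chain rule,
\[
g=ew+G,\qquad e:=P'(\rho).
\]
Here $G=0$ if $s=2$. Otherwise $G$ is a polynomial in the functions $P^{(i)}(\rho)$, $i\le s-1$, and $\partial_t^j\rho$, $j\le s-2$. Thus $e$ and $G$ are bounded in $C^2(Q)$.

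By periodicity or the no-flux condition, every $\zeta\in C^1(\Omega)$ satisfies
\[
\int_\Omega\zeta\,\partial_t\rho=-\int_\Omega(\nabla p+J)\cdot\nabla\zeta .
\]
Let $D$ be the forward difference quotient in time with step $\delta$, and let $Q_\delta=[0,T-\delta]\times\Omega$. Differentiate the last identity $r$ times in $t$, apply $D$, and then take $\zeta=Dg(t,\cdot)$. This gives
\begin{equation}\label{eq:energy}
\int_\Omega|\nabla Dg|^2=-\int_\Omega(\partial_tDw)\,Dg-\int_\Omega D\partial_t^rJ\cdot\nabla Dg .
\end{equation}
Write $Dg=e_\delta Dw+H$, where $e_\delta(t,x)=e(t+\delta,x)$ and $H=w\,De+DG$. Then
\[
(\partial_tDw)\,Dg=\partial_t\Big(\tfrac12e_\delta(Dw)^2+H\,Dw\Big)-\tfrac12(\partial_te_\delta)(Dw)^2-(\partial_tH)\,Dw .
\]
The functions $Dw$, $e_\delta$, $\partial_te_\delta$, $H$, $\partial_tH$ and $D\partial_t^rJ$ are bounded on $Q_\delta$, uniformly in $\delta$. Integrating \eqref{eq:energy} in time, we obtain
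\[
\|\nabla Dg\|_{L^2(Q_\delta)}^2\le C+C\|\nabla Dg\|_{L^2(Q_\delta)} .
\]
Hence the difference quotients of $\nabla g$ are bounded in $L^2$. Letting $\delta\to0$ shows that $\partial_t^s\nabla p=\partial_t\nabla g$ belongs to $L^2(Q)$, with norm at most $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:product}}
\begin{proof}
Since $\|\sigma u\|_{H^r}\le C\|u\|_{H^r}$, the bound for $\|\sigma u\|_{H^1}$ follows from the interpolation inequality
\[
\|g\|_{H^1}\le C\big(\ell^{-1}\|g\|_{L^2}+\ell^{r-1}\|g\|_{H^r}\big).
\]

For the other term, partition $Q$ into boxes whose sides are comparable to $\ell$. On such a box $D$, any polynomials $\sigma_0,u_0$ of degree at most $r$ satisfy
\begin{equation}\label{eq:poly}
\|u_0\nabla\sigma_0\|_{L^2(D)}\le C\ell^{-1}\|\sigma_0u_0\|_{L^2(D)} .
\end{equation}
To see this, rescale $D$ to the unit cube and normalize both polynomials. The normalized pairs form a compact set, and the product of two nonzero polynomials is nonzero.

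Now let $\sigma_0$ be the Taylor polynomial of $\sigma$ of degree $r$ at the center of $D$. Let $u_0$ be the $L^2(D)$ projection of $u$ onto the polynomials of degree less than $r$. Then
\[
\|\sigma-\sigma_0\|_{C^1(D)}\le C\ell^r,\qquad \|u-u_0\|_{L^2(D)}\le C\ell^r\|u\|_{H^r(D)},\qquad \|u_0\|_{L^2(D)}\le\|u\|_{L^2(D)}.
\]
Replacing $(\sigma_0,u_0)$ by $(\sigma,u)$ changes each of the two norms in \eqref{eq:poly} by at most $C\ell^r\|u\|_{H^r(D)}$. Squaring and summing over the boxes completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}. Third edition, Springer, 2008.

\bibitem{CEMT} J.~A. Carrillo, G.~Estrada-Rodriguez, L.~Mikolas, and S.~Tang. Sparse identification of nonlocal interaction kernels in nonlinear gradient flow equations via partial inversion. \emph{Math. Models Methods Appl. Sci.} 35 (2025), 1073--1131.

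\bibitem{CN} A.~Castre and R.~Nickl. On gradient stability in nonlinear PDE models and inference in interacting particle systems. arXiv:2601.10326, 2026.

\bibitem{CLZ} S.-N. Chow, W.~Li, and H.~Zhou. Wasserstein Hamiltonian flows. \emph{J. Differential Equations} 268 (2020), 1205--1219.

\bibitem{ELN} P.~P.~B. Eggermont, V.~N. LaRiccia, and M.~Z. Nashed. On weakly bounded noise in ill-posed problems. \emph{Inverse Problems} 25 (2009), 115018.

\bibitem{EHN} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem{GLL} Y.~Gao, Q.~Lang, and F.~Lu. Self-test loss functions for learning weak-form operators and gradient flows. arXiv:2412.03506, 2024.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem{HW} T.~Hohage and F.~Werner. Error estimates for variational regularization of inverse problems with general noise models for data and operator. \emph{Electron. Trans. Numer. Anal.} 57 (2022), 127--152.

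\bibitem{HMOV} J.~Hu, D.~Mart\'in de Diego, J.-P. Ortega, and M.~Vaquero. Learning Hamiltonians from trajectory data with kernel methods. arXiv:2610.17835, 2026.

\bibitem{HOY} J.~Hu, J.-P. Ortega, and D.~Yin. A kernel method for the learning of Wasserstein geometric flows. arXiv:2511.06655, 2025.

\bibitem{LL} Q.~Lang and F.~Lu. Learning interaction kernels in mean-field equations of first-order systems of interacting particles. \emph{SIAM J. Sci. Comput.} 44 (2022), A260--A285.

\bibitem{MT} P.~Math\'e and U.~Tautenhahn. Regularization under general noise assumptions. \emph{Inverse Problems} 27 (2011), 035016.

\bibitem{MB} D.~A. Messenger and D.~M. Bortz. Learning mean-field equations from particle data using WSINDy. arXiv:2110.07756, 2021.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977, 1--54.

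\bibitem{NPR} R.~Nickl, G.~A. Pavliotis, and K.~Ray. Bayesian nonparametric inference in McKean--Vlasov models. \emph{Ann. Statist.} 53 (2025), 170--193.

\bibitem{Otto} F.~Otto. The geometry of dissipative evolution equations: the porous medium equation. \emph{Comm. Partial Differential Equations} 26 (2001), 101--174.

\bibitem{YBM} S.~Yi, S.~Balakrishnan, and G.~Mena. Minimax estimation of velocity fields from snapshots and trajectories. arXiv:2612.36014, 2026.

\bibitem{Zhou} D.-X. Zhou. Derivative reproducing properties for kernel methods in learning theory. \emph{J. Comput. Appl. Math.} 220 (2008), 456--463.

\end{thebibliography}
\end{document}
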